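\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\one}{\mathbf{1}}

\title{Secure Multi-Layer Network Design with Heterogeneous Attack Costs: A Linear Program That Is Tight up to an Additive Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interdependent infrastructures are built by several operators, from links that differ both in price and in how hard they are to attack. Existing equilibrium analyses assume that all removable links are equally hard to attack, and rest on degree counting and Harary graphs. This approach fails for unequal attack costs. We show that it can be replaced by bin covering: each link divides a limited credit between its two ends, and each node must collect enough credit. Suppose that there are $r$ possible attackers, each with its own integer removal costs and with budget $\lambda-1$, that the link types allow a secure network, and that each layer has at least $2(\lambda+1)^r$ nodes. The link counts of every secure network then lie in an explicit polyhedron. Conversely, every point of the polyhedron is realized by a secure simple network with fewer than $(\lambda+1)^r(r\lambda+6)^2$ extra links per type. This bound does not depend on the number of nodes, layers, link types or operators. For fixed $r$, the construction takes time polynomial in these numbers and in $\lambda$. For large populations, and under a strict feasibility condition, one linear program therefore locates every subgame perfect equilibrium of the design game within a bounded number of links. For one attacker, with parallel links allowed, we obtain a similar additive guarantee for securing an arbitrary existing network. We also find, up to a constant depending on $q$ and $f$, the fewest links needed to survive the loss of any $f$ of $q$ technologies.
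\end{abstract}

\section{Introduction}
An infrastructure enabled by the Internet of Things (IoT) rarely has a single owner or a single kind of link. In a battlefield network, for example, aerial and ground units are run by different operators. They communicate over channels that range from cheap and easily jammed to expensive and hardened. The operators need the whole network to stay connected under attack, and each prefers that the others pay for it.

Chen, Touati and Zhu \cite{CTZ} model this situation as a dynamic game. Two operators build links in turn, and an attacker then removes up to $k$ of them. They construct an equilibrium network when the two layers have the same odd size, $k$ is odd, and links between layers are the more expensive ones. All their links are equally costly to attack. They leave open the case of heterogeneous attack costs, and they raise the question of operators who do not know these costs.

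With equal attack costs, the design principle goes back to Harary \cite{Harary}: every node needs $k+1$ links, and a suitable wiring makes this enough. With unequal costs the principle is false, by a number of links that is linear in the size of the network. Suppose that the attacker can spend $3$, and that every node has one link of attack cost $3$ and one of attack cost $1$. No single node can be isolated. Yet the two ends of any strong link can be cut off together at cost $2$, however the network is wired.

In this paper, we determine what replaces degree counting. Let $\lambda$ be the smallest amount that the attacker cannot afford. A link of attack cost $w$ hands \emph{credits} $\alpha$ and $\beta$ to its two ends, subject to
\begin{equation}\label{eq:credit}
\alpha\le w,\qquad \beta\le w,\qquad \alpha+\beta\le\lambda .
\end{equation}
In every secure network, the credits can be chosen so that all nodes but one collect at least $\lambda$. Conversely, suppose that a supply of links meets this condition, even fractionally. If the link types connect the layers and no layer is very small, the supply can be wired into a secure network after a bounded number of links is added. Up to this error, the exponentially many cut constraints and the choice of a topology reduce to one bin covering condition per layer.

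Our contributions are the following. We assume throughout that attack costs are integers and that the link types are able to connect the layers.
\begin{enumerate}
\item We characterize the link counts of secure networks up to an additive constant, for any number of layers and link types and for $r$ possible attackers (Theorem~\ref{thm:main}). Each layer must have at least $2(\lambda+1)^r$ nodes, unless parallel links are allowed. For one attacker the error is $O(\lambda^3)$ links per type. The construction is polynomial for fixed $r$ and unary $\lambda$, whereas exact optimization is NP-hard.
\item Under the same size condition, we bound the first mover's cost at every subgame perfect equilibrium (SPE), for any number of operators. For large populations and under strict feasibility, every SPE is within $O(1)$ links of an optimal solution of one linear program (Theorem~\ref{thm:game}).
\item For one attacker and with parallel links allowed, we secure an arbitrary existing network at the minimum cost plus that of $O(q\lambda^3)$ links, where $q$ is the number of link types (Theorem~\ref{thm:aug}). This is the problem that the last operator faces.
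\item For a single layer, we derive the optimal cost per node for any catalogue of links against one attacker. We also derive the optimal number of links per node when whole technologies can be jammed (Corollaries~\ref{cor:harary} and~\ref{cor:colors}).
\end{enumerate}

\subsection{Organization of the Paper}
Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:model} defines the game. Section~\ref{sec:spe} states the characterization, proves its necessity part and derives the equilibrium results. Section~\ref{sec:alg} proves sufficiency by constructing the networks. Section~\ref{sec:cases} contains case studies, and Section~\ref{sec:end} concludes.

\section{Related Work}\label{sec:related}
Network design against a strategic attacker is studied in \cite{DG} for node attacks and in \cite{BCT} for link attacks. The latter work allows ordinary links and perfectly protected links in one layer. The same two kinds of link appear in \cite{CTZ2}, for two layers with different security requirements. These papers give exact optima in their settings. They do not treat intermediate attack costs, for which the division of credit in \eqref{eq:credit} becomes a real choice. Our game extends that of \cite{CTZ}.

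With an arbitrary price for each pair of nodes, the design problem against one attacker is capacitated network design. It has been studied through multiplicative approximation \cite{CCKK,Nutov}, as have models with several tiers of link safety \cite{CJK}. We use the layer structure to obtain an additive error that does not grow with the number of nodes. Wang and Desmedt \cite{WD} ask for the fewest links in a network that survives the failure of any $f$ of $q$ link colors, and settle special cases. The exact answer for $f=1$ also appears in \cite{PV}. Corollary~\ref{cor:colors} answers this question for all $q$ and $f$, up to an additive constant.

Our method follows Frank's approach \cite{Frank} to edge-connectivity augmentation, a problem first solved in \cite{WN}. One attaches half-links to an auxiliary node and then splits them off in pairs. Splitting under partition constraints is treated in \cite{BGJS}. The idea that a usable pair survives as long as many half-links remain appears in \cite{BJ} and \cite{LY}. In these works capacity is split in equal units. Here links are indivisible and unequal, and one pairing must serve several attackers. The new ingredients are the credit rule (Lemma~\ref{lem:open}) and a bound on blocked pairs that holds throughout the range $\alpha+\beta\le\lambda$ (Lemma~\ref{lem:block}). The latter uses the multiflow theorem of Lov\'asz \cite{Lovasz} and Cherkassky \cite{Cherkassky}. The pattern and flow formulations of the covering problem, and the rounding of their basic solutions, are standard \cite{GG,VdC}.

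\section{Multi-Layer Infrastructure Model and Problem Formulation}\label{sec:model}
The node set $V$, with $|V|\ge2$, is divided into $m$ nonempty layers of sizes $n=(n_1,\dots,n_m)$. There are $p$ operators and a set $T$ of $q$ link types. A link of type $t$ has a $+$ end in a layer $i^+(t)$ and a $-$ end in a layer $i^-(t)$. The two layers may coincide, and the link may be placed between any two distinct nodes of these layers. Each type has one owner, who pays a rational price $c_t>0$ per link. Operator $j$ owns a nonempty set $T_j$ of types.

Unless stated otherwise, networks are simple: two nodes are joined by at most one link. The \emph{count vector} $x\in\mathbb{Z}_+^T$ of a network lists its number of links of each type. The cost of operator $j$ is $C_j(x)=\sum_{t\in T_j}c_tx_t$.

There are $r$ possible attackers and an integer $\lambda\ge1$. Attacker $\theta$ pays $w_t^\theta\in\{0,\dots,\lambda\}$ to remove a link of type $t$. It gains $\lambda$ if the network ends up disconnected, and it abstains when indifferent. Thus $w_t^\theta=\lambda$ describes a perfectly protected link, and $w_t^\theta=0$ describes a technology that this attacker disables for free. For $X\subseteq V$, let $d^\theta(X)$ be the total attack cost of the links with exactly one end in $X$.

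\begin{definition}[Secure Network]
A network is secure if $d^\theta(X)\ge\lambda$ for every $\theta$ and every nonempty $X\subsetneq V$.
\end{definition}

Operators $1,\dots,p$ build links in this order, each seeing the earlier moves. The attacker moves last. A network stays connected against every attacker exactly when it is secure. The operators guard against the worst case, so the payoff of operator $j$ is
\[
U_j=\begin{cases}1-C_j(x)&\text{if the final network is secure,}\\ -C_j(x)&\text{otherwise.}\end{cases}
\]
We consider SPE in pure strategies. As in \cite{CTZ}, an operator who cannot obtain a positive payoff builds nothing. The game of \cite{CTZ} is the case $m=p=2$, $q=4$, $r=1$, $w\equiv1$ and $\lambda=k+1$.

\textit{Standing assumption:} For each $\theta$, there are types with $w_t^\theta>0$, and they form a connected graph on the set of layers. Without this, no secure network exists.

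We use the constants
\[
M=(\lambda+1)^r,\qquad L=r\lambda,\qquad \Delta=M(L+6)^2 .
\]
Note that $L<r(\lambda+1)\le M$. We write $\one$ for an all-ones vector.

\section{SPE Analysis and Analytical Results}\label{sec:spe}

\subsection{Backward Induction}
Call a network \emph{affordable} if it is secure and $C_j<1$ for every $j$. The following lemma extends the backward induction of \cite{CTZ} to $p$ operators.

\begin{lemma}\label{lem:bi}
If there is no affordable network, then nothing is built at any SPE. Otherwise, every SPE yields an affordable network that minimizes $C_1$ among all affordable networks.
\end{lemma}
\begin{proof}
Call the position before the move of operator $j$ \emph{viable} if operators $j,\dots,p$ can complete it to a secure network, each paying less than $1$. We prove two claims by downward induction on $j$. From a viable position, play ends in such a completion, and operator $j$ pays the least possible amount. From any other position, nothing more is built and the result is not secure.

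For the final position there is nothing to prove. Assume the claims for $j+1$. A move of operator $j$ then has positive payoff exactly when it costs less than $1$ and leads to a viable position. Such a move exists exactly when the current position is viable, and in that case the operator takes a cheapest one. Otherwise it builds nothing, and the next position is not viable. The case $j=1$ gives the lemma.
\end{proof}

The game therefore turns on which count vectors belong to secure networks.

\subsection{Credits and the Covering Polyhedron}
\begin{definition}[Splits and Stubs]
A split $\tau$ of type $t$ consists of $t$ and two vectors $\alpha^+,\alpha^-\in\mathbb{Z}_+^r$ such that, for every $\theta$,
\[
\alpha^+_\theta,\ \alpha^-_\theta\le w_t^\theta,\qquad \alpha^+_\theta+\alpha^-_\theta=\min(2w_t^\theta,\lambda).
\]
A stub of kind $(\tau,\pm)$ is a half-link that can be placed on a node of layer $i^\pm(t)$. Its credit is $\alpha^\pm$.
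\end{definition}

Since $\alpha^+$ determines $\alpha^-$, a type has at most $M$ splits.

Let $\Gamma=\{0,\dots,\lambda\}^r\setminus\{0\}$. A \emph{pattern} is a multiset of at most $L$ vectors of $\Gamma$ whose sum is at least $\lambda\one$. We write $a_g$ for the multiplicity of $g$ in a pattern $a$. Every multiset of credits with sum at least $\lambda\one$ contains a pattern. To see this, add its elements one at a time, truncate the running sum at $\lambda$ in each coordinate, and keep the elements that change it.

\begin{definition}[Covering Polyhedron]
For $\nu\in\mathbb{R}_+^m$, let $P(\nu)$ be the set of $x\in\mathbb{R}^T$ for which there are reals $y_\tau\ge0$ and $z_{i,a}\ge0$ with
\begin{align}
\sum_{\tau\text{ of type }t}y_\tau&\le x_t &&\text{for all }t,\label{eq:p1}\\
\sum_a z_{i,a}&=\nu_i &&\text{for all }i,\label{eq:p2}\\
\sum_a a_g\,z_{i,a}&\le S_{i,g}(y) &&\text{for all }i\text{ and }g\in\Gamma .\label{eq:p3}
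\end{align}
Here $S_{i,g}(y)$ is the sum of $y_\tau$ over the stub kinds $(\tau,\pm)$ that have layer $i$ and credit $g$.
\end{definition}

One may read $y_\tau$ as the number of links with split $\tau$, and $z_{i,a}$ as the number of nodes of layer $i$ with pattern $a$. Clearly $P(\kappa\nu)=\kappa P(\nu)$ for $\kappa>0$, and $P(\nu)\subseteq P(\nu')$ whenever $\nu'\le\nu$.

The polyhedron has a compact description. Take the acyclic digraph on $\{0,\dots,\lambda\}^r$ that has an arc labeled $g$ from $u$ to $\min(u+g,\lambda\one)$ whenever these two vectors differ. The labels along a path from $0$ to $\lambda\one$ form a pattern, and every pattern contains the labels of such a path. Hence $(z_{i,a})_a$ can be replaced by a flow of value $\nu_i$ whose total on the arcs labeled $g$ is at most $S_{i,g}(y)$. This description has $O(mM^2+qM)$ variables and constraints.

We can now state the main result.

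\begin{theorem}[Characterization of Secure Networks]\label{thm:main}
Let $P=P(n-\one)$.
\begin{enumerate}
\item The count vector of every secure network lies in $P$, even if parallel links are allowed.
\item Suppose that $n_i\ge2M$ for all $i$. For every $x\in P$ there is a secure simple network with fewer than $x_t+\Delta$ links of each type $t$. For rational $x$, it can be found in time polynomial in $|V|$, $q$, $M$ and the encoding length of $x$.
\end{enumerate}
If parallel links are allowed in the network of part 2, the condition on the $n_i$ can be dropped.
\end{theorem}

Both parts use networks in which some links are only half built.

\begin{definition}[Open Network]
An open network consists of links on $V$, stubs placed on nodes, and a nonempty set $R\subseteq V$ of hubs. For $X\subseteq V\setminus R$, let $D^\theta(X)$ be $d^\theta(X)$ plus the $\theta$-th coordinate of the total credit of the stubs in $X$. The open network is safe if $D^\theta(X)\ge\lambda$ for every $\theta$ and every nonempty $X\subseteq V\setminus R$.
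\end{definition}

Contract $R$ to one node $s$, and regard each stub as an edge to $s$ whose capacity is its credit. Then $D^\theta$ is the cut function of the resulting capacitated graph, which we denote by $H^\theta$.

\begin{lemma}[Opening a Link]\label{lem:open}
In a safe open network, any link can be replaced by the two stubs of some split of its type, placed on its two ends, so that the result is safe.
\end{lemma}
\begin{proof}
Let the link have $+$ end $u$ and $-$ end $v$. We choose the credits separately for each $\theta$. Let $w$ be the attack cost of the link, and let $D'$ be the function $D^\theta$ after its deletion. All sets below are nonempty subsets of $V\setminus R$.

A set that contains both or neither of $u,v$ still has $D'\ge\lambda$. Let $\alpha$ be the least nonnegative integer such that $D'(X)+\alpha\ge\lambda$ for all $X$ that contain $u$ but not $v$. Define $\beta$ in the same way with $u$ and $v$ exchanged. Safety gives $\alpha,\beta\le w$.

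We claim that $\alpha+\beta\le\lambda$. If one of them is zero, this follows from $w\le\lambda$. Otherwise there are sets $X\ni u$ and $Y\ni v$ with $D'(X)=\lambda-\alpha$ and $D'(Y)=\lambda-\beta$. Cut functions are subadditive, and $X\cup Y$ contains both ends. Therefore
\[
2\lambda-\alpha-\beta=D'(X)+D'(Y)\ge D'(X\cup Y)\ge\lambda .
\]
This proves the claim. Now increase $\alpha$ and $\beta$, keeping both at most $w$, until their sum is $\min(2w,\lambda)$. Use these values as the credits at $u$ and $v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
A secure network is safe with any single node as its hub. Open all its links in turn by Lemma~\ref{lem:open}, and let $y_\tau$ be the number that receive split $\tau$. No links remain, so every node other than the hub carries stubs of total credit at least $\lambda\one$. These credits contain a pattern. Choosing $n_i-1$ such nodes in each layer $i$, and one pattern for each, gives a solution of \eqref{eq:p1}--\eqref{eq:p3}.
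\end{proof}

The rest of Theorem~\ref{thm:main} is proved in Section~\ref{sec:alg}. We first draw its consequences for the game.

\subsection{The Equilibria and Their Efficiency}
Put $\delta=\Delta\max_j\sum_{t\in T_j}c_t$, and define
\[
\varphi(b)=\min\{C_1(x):\ x\in P,\ C_j(x)\le b\text{ for }j\ge2\},
\]
with $\varphi(b)=\infty$ if the program is infeasible.

The value of connectivity is normalized to $1$, so prices must be rescaled when networks of growing size are compared. In the \emph{large-population regime}, we fix the types, the attackers, $\lambda$, positive integers $\nu_i$ and positive rationals $\hat c_t$. We set $n=N\nu$ and $c_t=\hat c_t/N$, and let $N$ grow. Write $\hat C_j(x)=\sum_{t\in T_j}\hat c_tx_t$. Let $X^*$ be the set of optimal solutions of
\begin{equation}\label{eq:limit}
\min\{\hat C_1(x):\ x\in P(\nu),\ \hat C_j(x)\le1\text{ for }j\ge2\}.
\end{equation}

\begin{theorem}[Equilibria]\label{thm:game}
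Suppose that $n_i\ge2M$ for all $i$.
\begin{enumerate}
\item If $\varphi(1)\ge1$, then nothing is built at any SPE.
\item If $\varphi(1-\delta)\le1-\delta$, then every SPE network is secure and satisfies $\varphi(1)\le C_1\le\varphi(1-\delta)+\delta$.
\item In the large-population regime, suppose that some $x^\circ\in P(\nu)$ has $\hat C_j(x^\circ)<1$ for all $j$. Then for all large $N$, every SPE network is secure, and the distance from its count vector to $NX^*$ is bounded independently of $N$.
\end{enumerate}
\end{theorem}
\begin{proof}
By part 1 of Theorem~\ref{thm:main}, every affordable network has $\varphi(1)\le C_1<1$. Together with Lemma~\ref{lem:bi}, this gives the first statement and the lower bound in the second.

For the rest of the second statement, apply part 2 of Theorem~\ref{thm:main} to an optimal solution for $\varphi(1-\delta)$. Each operator's cost rises by less than $\delta$. The resulting network is therefore affordable and has $C_1<\varphi(1-\delta)+\delta$. Lemma~\ref{lem:bi} completes the argument.

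For the third statement, let $\varphi^*$ be the value of \eqref{eq:limit}, and take $x^*\in X^*$. Put $\eta=1-\max_j\hat C_j(x^\circ)>0$ and $\varepsilon=\delta/\eta=O(1/N)$. For large $N$ we have $\varepsilon\le1$, and the point $N((1-\varepsilon)x^*+\varepsilon x^\circ)$ lies in $P(N\nu)\subseteq P$. At this point, $C_j\le1-\delta$ for $j\ge2$ and $C_1\le\min(1-\eta,\varphi^*+\varepsilon)$. The second statement thus applies, and every SPE count vector $x$ has $C_1(x)\le\varphi^*+O(1/N)$.

Since $N\nu-\one\ge(N-1)\nu$, the point $x'=x/(N-1)$ lies in $P(\nu)$. It violates the inequalities $\hat C_1\le\varphi^*$ and $\hat C_j\le1$ for $j\ge2$ by $O(1/N)$. Hoffman's theorem \cite{Hoffman} states that the distance from a point to the solution set of a fixed feasible linear system is at most a constant times its largest violation. Hence $x'$ is within $O(1/N)$ of $X^*$. The set $X^*$ is bounded because all prices are positive. It follows that $x$ is within $O(1)$ of $NX^*$.
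\end{proof}

The \emph{team optimum} is the least total cost of a secure network. The price of anarchy (PoA) is the largest ratio of the total cost at an SPE to the team optimum.

\begin{corollary}\label{cor:poa}
If $n_i\ge2M$ for all $i$, a secure network whose cost is within $\Delta\sum_tc_t$ of the team optimum can be found in time polynomial in $|V|$, $q$, $M$ and the encoding length of the prices. In the setting of part 3 of Theorem~\ref{thm:game}, if $X^*=\{x^*\}$, then
\[
\mathrm{PoA}=\frac{\sum_t\hat c_tx_t^*}{\min_{x\in P(\nu)}\sum_t\hat c_tx_t}+O(1/N).
\]
\end{corollary}
\begin{proof}
For the first claim, minimize the total cost over $P$ and apply Theorem~\ref{thm:main}. Since $NP(\nu)\subseteq P\subseteq(N-1)P(\nu)$, the team optimum is within $O(1/N)$ of the denominator, which is positive. By Theorem~\ref{thm:game}, the total cost at every SPE is within $O(1/N)$ of the numerator.
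\end{proof}

\textit{Remark:} In the game of \cite{CTZ} with $k\ge1$, the only split is $(1,1)$. Then $P(\nu)$ says that layer $i$ receives at least $(k+1)\nu_i$ link ends. Theorem~\ref{thm:game} applies to that game without assumptions of equal layer sizes, parity or ordered prices, at the expense of the additive error.

\section{Design and Analysis of the Algorithm for Secure Network Construction}\label{sec:alg}

\subsection{Pairing the Stubs}
To \emph{close} a stub $(\tau,+)$ at a node $u$ with a stub $(\tau,-)$ at a node $v\ne u$ is to replace the two stubs by a link $uv$ of their type. Fix $\theta$ and put $\sigma=\alpha^+_\theta+\alpha^-_\theta\le\lambda$. A credit never exceeds the attack cost of its link. Closing therefore does not decrease $D^\theta(X)$ unless $X$ contains both $u$ and $v$, in which case the decrease is $\sigma$.

Call a nonempty set $X\subseteq V\setminus R$ \emph{dangerous} for $(\tau,\theta)$ if $D^\theta(X)\le\lambda+\sigma-1$. Closing preserves safety provided that, for every $\theta$, no dangerous set contains both $u$ and $v$.

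To show that few pairs are blocked in this way, we use the following form of the Lov\'asz--Cherkassky theorem \cite{Lovasz,Cherkassky}. Let $Z$ be a set of at least two terminals in an undirected graph with nonnegative capacities. For $v\in Z$, let $\mu(v)$ be the minimum capacity of a cut separating $v$ from $Z\setminus\{v\}$. Then there is a fractional packing of paths between distinct terminals, within the capacities, in which the paths ending at $v$ have total value $\mu(v)$ for every $v\in Z$.

\begin{lemma}[Blocked Pairs]\label{lem:block}
Consider a safe open network, a split $\tau$, an attacker $\theta$ and a node $u\notin R$. Suppose that $\alpha^-_\theta\ge\alpha^+_\theta$. Call a node $v\ne u$ blocked if some set that is dangerous for $(\tau,\theta)$ contains both $u$ and $v$. Then the blocked nodes carry fewer than $8\lambda$ stubs of kind $(\tau,-)$ in total. The same holds with the signs exchanged.
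\end{lemma}
\begin{proof}
We may assume that some node is blocked. Then $\sigma\ge1$, by safety. Choose a minimal family $X_1,\dots,X_\rho$ of dangerous sets that contain $u$ and together cover the blocked nodes. By minimality, each $X_i$ contains a blocked node $v_i$ that lies in no other $X_j$.

Apply the Lov\'asz--Cherkassky theorem to $H^\theta$ with terminals $s,u,v_1,\dots,v_\rho$. Write $\mu=\mu(u)$. Since $s$ is a terminal, safety gives $\mu\ge\lambda$ and $\mu(v_i)\ge\lambda$. Let $\psi_i$ be the total value of the paths between $u$ and $v_i$, so that $\sum_i\psi_i\le\mu$.

The only terminals in $X_i$ are $u$ and $v_i$. Every path with exactly one end in $\{u,v_i\}$ therefore leaves $X_i$, and
\[
\lambda+\sigma-1\ \ge\ D^\theta(X_i)\ \ge\ \mu+\mu(v_i)-2\psi_i\ \ge\ \mu+\lambda-2\psi_i .
\]
Thus $2\psi_i\ge\mu-\sigma+1>0$. Summing over $i$ gives
\[
\rho\le\frac{2\mu}{\mu-\sigma+1}\le\frac{2\lambda}{\lambda-\sigma+1},
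\]
where the second step uses $\mu\ge\lambda\ge\sigma\ge1$.

Each stub of kind $(\tau,-)$ in $X_i$ contributes at least $\sigma/2$ to $D^\theta(X_i)$, and $D^\theta(X_i)<2\lambda$. So $X_i$ holds fewer than $4\lambda/\sigma$ of them. Their total number is less than
\[
\frac{8\lambda^2}{\sigma(\lambda-\sigma+1)}\le8\lambda ,
\]
because $\sigma(\lambda-\sigma+1)\ge\lambda$ for $1\le\sigma\le\lambda$.
\end{proof}

It follows that the stubs can be paired greedily, in any order.

\begin{lemma}[Greedy Wiring]\label{lem:wire}
Start from a safe open network with at most $L$ stubs on each node and none on the hubs. Repeatedly close a pair of stubs, subject to preserving safety and never joining the same two nodes twice in this process. When no further pair can be closed, every split $\tau$ has a sign for which at most $K=L^2+8L$ stubs remain.
\end{lemma}
\begin{proof}
Suppose that more than $K$ stubs of each of the kinds $(\tau,+)$ and $(\tau,-)$ remain. Pick one of each, independently and uniformly, and let $u$ and $v$ be their nodes.

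Fix $\theta$, and condition on the stub whose $\theta$-credit is smaller, breaking a tie arbitrarily. By Lemma~\ref{lem:block}, the probability that $u$ and $v$ are distinct and lie in a common dangerous set for $(\tau,\theta)$ is less than $8\lambda/K$.

The node $u$ still has a stub, so it has gained at most $L-1$ neighbors in the process. Together with these neighbors, it carries at most $L^2$ stubs. Hence the probability that $v$ is $u$ or one of these neighbors is less than $L^2/K$.

These probabilities sum to less than $(8r\lambda+L^2)/K=1$. So some pair can still be closed, a contradiction.
\end{proof}

\subsection{Network Construction Algorithm}
\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
Let $x\in P$, with witnesses $y$ and $z$. Choose $2M$ hubs in each layer. The construction has four stages.

\textbf{Stage 1: Place the stubs.} For a fixed layer $i$, \eqref{eq:p2} and \eqref{eq:p3} are $M$ constraints on the variables $z_{i,a}$. By passing to a basic solution, we may assume that at most $M$ of these variables are positive. Then
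\[
\sum_a\lfloor z_{i,a}\rfloor\ge n_i-1-M\ge n_i-2M .
\]
So we can give every non-hub node of the layer a pattern, using each pattern $a$ at most $\lfloor z_{i,a}\rfloor$ times. By \eqref{eq:p3}, the vectors in these patterns can be realized as credits of stubs, with at most $\lceil y_\tau\rceil$ stubs of each kind $(\tau,\pm)$. Every non-hub node now has at most $L$ stubs, of total credit at least $\lambda\one$. The open network is safe.

\textbf{Stage 2: Pair the stubs.} Run the procedure of Lemma~\ref{lem:wire}.

\textbf{Stage 3: Attach the remaining stubs to hubs.} Replace each remaining stub by a link of its type, from its node to a hub in the layer of the opposite end. Use different hubs for different stubs of the same node, which is possible since $L\le2M$. No value $D^\theta(X)$ decreases. No stubs are left, so
\begin{equation}\label{eq:nohub}
d^\theta(X)\ge\lambda\quad\text{for all }\theta\text{ and all nonempty }X\subseteq V\setminus R .
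\end{equation}
Suppose that split $\tau$ started with $e^+$ and $e^-$ stubs of the two signs, and that $e$ pairs were closed. By Lemma~\ref{lem:wire}, $\min(e^+,e^-)-e\le K$. The number of links created for $\tau$ in Stages 2 and 3 is therefore
\begin{equation}\label{eq:count}
e^++e^--e\le\max(e^+,e^-)+K\le\lceil y_\tau\rceil+K .
\end{equation}

\textbf{Stage 4: Connect the hubs.} First let $m\ge2$, and index the hubs of each layer by $\mathbb{Z}_{2M}$. For each $\theta$, choose a spanning tree on the layers that consists of types with $w_t^\theta>0$. For each type in this tree, between layers $i<i'$, use it to join hub $h$ of layer $i$ to hub $h+\ell$ of layer $i'$, for all $h$ and all shifts $\ell$ with
\[
(\theta-1)(\lambda+1)\le\ell<\theta(\lambda+1).
\]
Since $r(\lambda+1)\le M$, no pair of hubs is joined twice.

Two consecutive shifts form a Hamiltonian cycle on the hubs of the two layers. The shifts for $\theta$ thus contain $\lceil\lambda/2\rceil$ edge-disjoint Hamiltonian cycles on these hubs. Taking the union along the tree, the links chosen for $\theta$ form a $\lambda$-edge-connected graph on $R$. Each of them costs attacker $\theta$ at least $1$.

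If $m=1$, divide the hubs into two halves indexed by $\mathbb{Z}_M$. Use the same construction between the halves, with one type of positive attack cost for each $\theta$. In both cases this stage uses at most $2Mr(\lambda+1)\le4LM$ links of each type.

\textbf{Verification.} A cut that separates two hubs costs every attacker at least $\lambda$, by Stage 4. Any other cut has a side without hubs, and \eqref{eq:nohub} applies. So the network is secure.

The links of Stages 2, 3 and 4 have zero, one and two ends in $R$ respectively, and no stage repeats a pair. So the network is simple.

By \eqref{eq:p1} and \eqref{eq:count}, the number of links of type $t$ is at most
\[
x_t+M(1+K+4L)=x_t+M(L^2+12L+1)<x_t+\Delta .
\]

For the running time, we find $y$ and $z$ from the flow description of $P$, followed by a path decomposition. There are at most $L|V|$ stubs, and testing whether a pair can be closed takes $r$ minimum cut computations. The remaining steps are explicit.

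Finally, suppose that parallel links are allowed. Pad each layer that has fewer than $2M$ nodes with dummy nodes, up to size $2M$. All nodes of such a layer are hubs, so it needs no patterns. Run the construction, merge each dummy into a real node of its layer, and delete loops. Merging nodes preserves security.
\end{proof}

\subsection{Complexity and Extension to Existing Networks}
Unless $\mathrm{P}=\mathrm{NP}$, the error in Corollary~\ref{cor:poa} cannot be removed altogether. This follows from the usual reduction for $2$-edge-connectivity.

\begin{proposition}
Computing the team optimum exactly is NP-hard, even for $r=1$, $\lambda=2$ and $n_i=2M=6$.
\end{proposition}
\begin{proof}
Given a connected graph on $m\ge3$ vertices, create one layer for each vertex. Give each layer an internal type with attack cost $2$ and price $1/(6m)$. For each edge, create a type between the two layers with attack cost $1$ and price $1$.

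A Hamiltonian cycle, together with a spanning tree inside each layer, gives a secure network of cost $m+5/6$. Conversely, a secure network of cost less than $m+1$ has at most $m$ links between layers. These form a $2$-edge-connected multigraph on the $m$ layers, which must be a Hamiltonian cycle.
\end{proof}

Off the equilibrium path, the last operator must complete whatever network it is handed. Lemmas~\ref{lem:open}--\ref{lem:wire} allow arbitrary existing links, so they apply to this problem too.

\begin{theorem}[Securing an Existing Network]\label{thm:aug}
Let $r=1$, and allow parallel links. Let $G_0$ be any network on $V$ with nonnegative integer attack costs, and suppose that the $q$ types available for new links satisfy the standing assumption. In time polynomial in $\lambda$ and the input size, one can find new links that make $G_0$ secure and cost at most $O(q\lambda^3)\max_tc_t$ more than the minimum. The implied constant is absolute.
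\end{theorem}
\begin{proof}
Let $d_0$ be the cut function of $G_0$, and fix a node $v_0$. A nonempty set $X\subsetneq V$ is \emph{extreme} if $d_0(Y)>d_0(X)$ for every nonempty $Y\subsetneq X$. The extreme sets form a laminar family and can be listed in polynomial time \cite{NI}. Every nonempty $X\subsetneq V$ contains an extreme set $X'$ with $d_0(X')\le d_0(X)$.

Let $\mathcal F$ consist of the extreme sets that avoid $v_0$ and have $d_0<\lambda$. The values of $d_0$ along a chain in $\mathcal F$ are distinct, so a chain has at most $\lambda$ members. A \emph{placement} puts at most $\lambda$ stubs on each node. It \emph{satisfies} $X$ if the credit in $X$ is at least $\lambda-d_0(X)$. It is \emph{valid} if it satisfies every member of $\mathcal F$. Let $J\le2q(\lambda+1)$ be the number of stub kinds.

\emph{Relaxation.} Consider the linear program whose variables are the $y_\tau$ and a probability distribution on valid placements. It requires the expected number of stubs of each kind $(\tau,\pm)$ to be at most $y_\tau$. It minimizes $\sum_\tau c_\tau y_\tau$, where $c_\tau$ is the price of the type of $\tau$.

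The value of this program is at most the minimum cost of securing $G_0$. Indeed, open the new links of an optimal solution by Lemma~\ref{lem:open}, with hub $v_0$. Discard the stubs of credit zero, and wherever more than $\lambda$ stubs remain on a node, keep $\lambda$ of them. The result is a valid placement.

The dual program has $J+1$ variables. Its separation problem is to find a cheapest valid placement, given nonnegative prices for the stub kinds. Dynamic programming over the laminar family solves this problem, with the credit in the current set, truncated at $\lambda$, as the state. The ellipsoid method \cite{GLS} therefore yields, in polynomial time, an optimal solution of polynomial support.

\emph{Rounding.} We maintain disjoint \emph{blocks} from $\mathcal F$. Each block has a distribution on placements within it that satisfy all members of $\mathcal F$ contained in it. Initially the blocks are the maximal members of $\mathcal F$, with the marginal distributions.

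In one round, we treat the probabilities as variables. There is one normalizing equation per block. There are also $J$ inequalities, which say that the expected number of stubs of each kind $(\tau,\pm)$, including the stubs already fixed, is at most $y_\tau$. In a basic solution, all but at most $J$ blocks use a single placement. We fix these placements and retire their blocks. In each other block we declare one node a hub. We then replace that block by the maximal members of $\mathcal F$ properly contained in it, with the marginal distributions. This keeps the inequalities valid.

After at most $\lambda$ rounds no block remains. At most $J\lambda$ hubs have been declared, and every member of $\mathcal F$ contains a hub or is satisfied. Add $v_0$ and one node of each layer to the hub set $R$, and delete the stubs on hubs. A nonempty $X\subseteq V\setminus R$ contains an extreme set $X'$ with $d_0(X')\le d_0(X)$. Since $X'$ has no hub, either $d_0(X')\ge\lambda$ or $X'$ is satisfied. Hence $G_0$ with these stubs is safe.

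\emph{Wiring.} Run Stages 2 and 3, where links to hubs may now be parallel. By \eqref{eq:count}, they create at most $y_\tau+1+K$ links for each split, with $K=\lambda^2+8\lambda$. The standing assumption gives a spanning tree on $R$ whose edges have types of positive attack cost. Add $\lambda$ copies of each of its edges. The network is now secure, by the same verification as before. Beyond the value of the linear program, we have paid for at most
\[
q(\lambda+1)(K+1)+\lambda(J\lambda+m)
\]
links. This is $O(q\lambda^3)$, because $m\le q+1$.
\end{proof}

\section{Case Studies}\label{sec:cases}

\subsection{One Layer with Many Protection Levels}
Let $m=r=1$, write $n=|V|$, and define
\[
\gamma=\frac12\min\Big\{\sum_tc_tk_t:\ k\in\mathbb{Z}_+^T,\ \sum_tk_t\min\big(w_t,\tfrac\lambda2\big)\ge\lambda\Big\}.
\]

\begin{corollary}\label{cor:harary}
For a fixed catalogue of links and fixed $\lambda$, the cheapest secure network on $n$ nodes costs $\gamma n+O(1)$ as $n\to\infty$.
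\end{corollary}
\begin{proof}
We prove the lower bound $\gamma(n-1)$ by induction, allowing parallel links and using contraction as in \cite{BCT}. The case $n=1$ is trivial. If the network has a link with $w_t\ge\lambda/2$, then $c_t\ge\gamma$, and contracting this link leaves a secure network on $n-1$ nodes. Otherwise the links at each node form a feasible vector $k$, and the total cost is at least $\gamma n$.

For the upper bound, double $\lambda$ and all attack costs. This changes neither the secure networks nor $\gamma$. Each type now has a split that gives $\min(w_t,\lambda/2)$ to both ends. For an optimal $k$ we get $nk/2\in P(n)$, and Theorem~\ref{thm:main} applies.
\end{proof}

For one type with $w=1$ and $\lambda\ge2$, this is Harary's rate of $\lambda/2$ links per node. The formula also shows that, within a single layer, hardening a link beyond $\lambda/2$ does not lower the cost per node. With two layers such hardening can matter, as the next example shows.

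\subsection{A Two-Layer Battlefield Network}
Take $N$ aerial nodes, $N$ ground nodes, one attacker and $\lambda=4$. Operator 1 can link aerial nodes, and operator 2 can link ground nodes. These ordinary links have attack cost $1$ and price $1/(4N)$. Operator 2 can also build hardened links between the layers, with attack cost $3$ and price $5/(8N)$. Let $x_1$, $x_2$ and $x_h$ be the three link counts divided by $N$.

A hardened link gives at most $3$ credits to one end and $4$ in total. Adding up the credit in the aerial layer, and in both layers, shows that every point of $P(1,1)$ satisfies
\begin{equation}\label{eq:ex}
2x_1+3x_h\ge4,\qquad 2x_1+2x_2+4x_h\ge8 .
\end{equation}
The budget of operator 2 reads $x_2\le4-5x_h/2$. Hence $x_1\ge\max(2-3x_h/2,\ x_h/2)\ge1/2$. Equality forces $(x_1,x_2,x_h)=(1/2,\,3/2,\,1)$. This point lies in $P(1,1)$: give every aerial node the pattern $3+1$ and every ground node the pattern $1+1+1+1$.

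The point $(2,2,0)$ also lies in $P(1,1)$, and it costs each operator $1/2$. So Theorem~\ref{thm:game} applies. Up to $O(1)$, every SPE has $N/2$ aerial links, $3N/2$ ground links and $N$ hardened links. Operator 2 pays for the hardened links, while three quarters of their credit goes to the first mover's nodes. With attack cost $2$ in place of $3$, the same accounting would force $x_1\ge2/3$.

By \eqref{eq:ex}, the total cost at any point of $P(1,1)$ is at least $1+x_h/8$. Thus $(2,2,0)$ is optimal for the team, and Corollary~\ref{cor:poa} gives $\mathrm{PoA}=9/8+O(1/N)$.

\subsection{Jamming of Entire Technologies}
Suppose that each link in a single layer uses one of $q$ technologies, which we call colors. Any $f$ colors may be disabled together.

\begin{corollary}\label{cor:colors}
Fix $1\le f<q$. As $n\to\infty$, the least number of links in a simple $n$-node network that stays connected after the loss of any $f$ of the $q$ colors is
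\[
n\cdot\max\Big\{\frac{q}{q-f},\ \frac{f+1}{2}\Big\}+O(1).
\]
\end{corollary}
\begin{proof}
Every node needs $f+1$ links. Also, every $q-f$ colors together need $n-1$ links, so by averaging there are at least $q(n-1)/(q-f)$ links. This gives the lower bound.

For the upper bound, take $\lambda=1$ and one attacker for each set $F$ of $f$ colors. This attacker has cost $0$ on the colors in $F$ and cost $1$ on the others.

A \emph{template} is a colored multigraph, possibly with loops, in which every component contains a cycle after any $f$ colors are deleted. Loops and pairs of parallel edges count as cycles. For each $F$, the vertices of a template can be assigned distinct surviving edges incident with them. Give the unit of credit of each such edge to its assigned end, and split the other surviving edges arbitrarily. Every vertex then collects credit at least $\one$. So the count vector of the template, divided by its number of vertices, lies in $P(1)$.

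By Theorem~\ref{thm:main}, it suffices to find a template whose ratio of edges to vertices is $q/(q-f)$ or $(f+1)/2$. In the following five cases, all edges get different colors.
\begin{itemize}
\item $q=f+1$: one vertex with $q$ loops.
\item $q=f+2$: two vertices with $q$ parallel edges.
\item $f=1$, $q\ge4$: a cycle on $q-1$ vertices with one edge doubled.
\item $f=2$, $q=5$: the complete graph $K_4$ with one edge contracted.
\item $f=2$, $q\ge6$: the complete graph $K_4$.
\end{itemize}
In each case, deleting at most $f$ edges leaves a connected graph with at least as many edges as vertices.

It remains to treat $f\ge3$ and $q\ge f+3$. Take six vertices $u_i,v_i$ with $i\in\mathbb{Z}_3$. Use three disjoint pairs of colors $A_0,A_1,A_2$ and $f-3$ further colors. Each color in $A_i$ has the edges $u_{i+1}u_{i+2}$ and $v_{i+1}v_{i+2}$. Each further color has the three edges $u_iv_{i+1}$. Then $u_i$ and $v_i$ each meet every used color outside $A_i$ exactly once, so the graph is $(f+1)$-regular.

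At least three used colors survive, so no vertex becomes isolated. If all degrees remain at least $2$, every component has a cycle. Otherwise the surviving used colors are some pair $A_i$ and one more. In that case the four vertices with index other than $i$ lie on cycles of length two, and $u_i$ and $v_i$ are each adjacent to one of them. So this graph is a template, with ratio $(f+1)/2$.
\end{proof}

\section{Conclusion}\label{sec:end}
Up to a number of links that does not depend on the size of the network, secure multi-layer design with integer attack costs is a bin covering problem, provided that the layers are not very small or that parallel links are allowed. Each link divides its credit between its ends by the rule \eqref{eq:credit}, and a greedy pairing turns any covering into a secure network. For large populations, and under strict feasibility, the equilibria of the sequential game are then located by one linear program.

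Three questions remain open. We do not know the best dependence of the additive error on $\lambda$ and $r$. Our operators guard against the worst of several attackers, so the Bayesian game proposed in \cite{CTZ}, in which they maximize expected payoff, is not solved here. Finally, the attackers remove only links, and it would be useful to have a credit rule for attacks on nodes.

\end{document}
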